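# The Computational Power of Interactive Recurrent Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

Cabessa and Siegelmann showed that interactive recurrent neural networks are equivalent to interactive Turing machines when their weights are rational, and to interactive Turing machines with advice when their weights are real. The two classes realize exactly the recursive continuous and the continuous translations of bit streams. Their argument rests on two simulation results of Siegelmann and Sontag. Here, we give a short proof that uses no earlier result on neural networks. The state, tapes, output, and advice of a machine are all treated as binary stacks subject to one operation, which a network performs by means of two explicit equations. The rational and real cases differ only in whether the words put on the stacks are finite.

## 1 Introduction

A standard way to measure what a neural model can do is to find an abstract machine of equal power. For the Boolean networks of McCulloch and Pitts (1943), that machine is the finite automaton (Kleene, 1956; Minsky, 1967). For saturated-linear networks, Siegelmann and Sontag (1994, 1995) found that rational weights correspond to Turing machines and real weights to Turing machines with advice.

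Van Leeuwen and Wiedermann (2001, 2006) later studied machines that exchange bits with an environment forever, and described their behavior by limits of monotone functions. Cabessa and Siegelmann (2012) brought neural networks into this setting and determined their power for both kinds of weights. Related characterizations have since been obtained for evolving networks (Cabessa, 2012) and for reactive Turing machines (Luttik & Yang, 2016).

The proof of Cabessa and Siegelmann treats four models by four procedures. Its neural part imports the Turing universality of rational networks, and adds a subnetwork, adapted from Siegelmann and Sontag (1994, lemma 3.2), that extracts function values from a real weight. The usual proof of universality in turn builds separate circuits for the states, the transition function, the stack operations, and the emptiness tests (see Cabessa & Strozecki, 2023, for a recent account). One must also store the input bits that arrive while these subnetworks are busy.

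In this letter, all of this is reduced to one procedure and one stack operation: *replace the top bit by a word*. The operation covers popping, pushing, changing state, and emitting a bit. With an infinite word, it also loads the advice. The network that performs it has no control circuit, clock, emptiness test, or decoding subnetwork, and it is verified by an induction with two cases. Since it keeps pace with the machine step for step, it needs no input interface of its own.

Several ingredients are borrowed. The affine action of machine steps on tape codes appears in Moore (1990). Cantor encodings of stacks in neurons, and the storage of advice in a weight, are due to Siegelmann and Sontag (1994, 1995). Their 1995 paper already reaches a real-time simulation, with a stack represented as a sum of candidate values, by compressing a layered network and refining the encoding. Similar sums are used for bounded stacks by Hewitt, Hahn, Ganguli, Liang, and Manning (2020). The construction closest to ours is that of Carmantini, beim Graben, Desroches, and Rodrigues (2015), which has one group of cells per transition and inhibits all groups but one, selected by a separate layer of Heaviside cells. Finally, our proposition 1 and the outline of our procedure 1 follow Cabessa and Siegelmann (2012). Our contribution is the reduction to a single operation and the resulting common proof of the rational and real cases.

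Sections 2 to 4 fix the notation and the models, and section 5 states the theorems. Section 6 contains the part of the proof concerning continuity and machines, and section 7 constructs the networks. Section 8 concludes. An appendix, which the proof does not use, justifies our convention on the number of tapes.

## 2 Preliminaries

For an alphabet $\Sigma$, we write $\Sigma^*$ for the finite words, $\Sigma^\omega$ for the infinite words, and $\Sigma^{\le\omega}$ for their union. The empty word is $\lambda$. A word $x$ has length $|x|$, letters $x(0),x(1),\dots$, and prefixes $x[0{:}i]=x(0)\cdots x(i)$. We write $x\subseteq y$ if $x$ is a prefix of $y$, and then $y-x$ is the rest of $y$. Concatenation is extended by setting $xy=x$ when $x$ is infinite.

An *ω-translation* is a map $\psi:\{0,1\}^\omega\to\{0,1\}^{\le\omega}$. A function $f:\{0,1\}^*\to\{0,1\}^*$ is *monotone* if it preserves $\subseteq$. It then defines the ω-translation

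$$f_\omega(s)=\lim_{i}f(s[0{:}i]),$$

where the limit is the shortest word, finite or infinite, that extends every $f(s[0{:}i])$. By monotonicity, any strictly increasing sequence of prefixes of $s$ gives the same limit. We call $\psi$ *continuous* if $\psi=f_\omega$ for some monotone $f$, and *recursive continuous* if $f$ can also be chosen recursive.

## 3 Interactive Computation

**3.1 The Interactive Paradigm.** At each time $t=0,1,2,\dots$, a system receives a bit $s(t)$ and either emits one bit or stays silent. The system *realizes* the ω-translation that sends each input stream $s$ to the sequence of emitted bits.

**3.2 Interactive Turing Machines.** An *interactive Turing machine* (ITM) has a finite state set $Q$, an initial state $q_0$, and some number $n$ of two-way infinite work tapes over $\Gamma=\{0,1,\sharp\}$, initially filled with the blank $\sharp$. At each time step, it applies a transition function

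$$\delta:Q\times\Gamma^n\times\{0,1\}\longrightarrow Q\times\Gamma^n\times\{\leftarrow,\rightarrow,-\}^n\times\{0,1,\lambda\}.$$

The last argument is the incoming bit. The last value is the emitted bit, with $\lambda$ standing for silence.

Cabessa and Siegelmann display $\delta$ for one tape, while their procedures take for granted that all past input remains available. We allow several tapes so that the machine can record its input while it computes. Some such provision is necessary: the appendix shows that theorem 1 would be false for a literal one-tape machine that must accept a bit at every step.

An *interactive Turing machine with advice* (ITM/A) has, in addition, a function $\alpha:\mathbb N\to\{0,1\}^*$, an advice input tape, an advice output tape, and an advice state. It may write an integer $m$ in binary on the advice input tape, provided that $m$ does not exceed the current time. On entering the advice state, it finds the content of the advice output tape replaced by $\alpha(m)$ in one step.

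We also use an auxiliary notion. An *ITM with a table* $T\in\Gamma^\omega$ is an ITM that never returns to $q_0$ and has one extra tape. During the first step, the head of that tape stays still and the whole word $T$ appears on it, starting at the scanned cell.

## 4 Interactive Recurrent Neural Networks

An *interactive recurrent neural network* (IRNN) has an input line $u(t)=s(t)$ and finitely many neurons $x_1,\dots,x_N$. All neurons start at $0$ and evolve by

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}\,x_j(t)+b_i\,u(t)+c_i\Big),\qquad \sigma(x)=\min(1,\max(0,x)).\tag{4.1}$$

Two of the neurons, the data line $y_d$ and the validation line $y_v$, must take values in $\{0,1\}$ at all times and on all inputs. At time $t$, the network emits $y_d(t)$ if $y_v(t)=1$ and is silent otherwise. We speak of an IRNN[$\mathbb Q$] when all the weights $a_{ij},b_i,c_i$ are rational, and of an IRNN[$\mathbb R$] when they are arbitrary reals.

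## 5 The Computational Power of Interactive Recurrent Neural Networks

The following results are theorems 3, 4, and 5 of Cabessa and Siegelmann (2012).

**Theorem 1.** *For every ω-translation $\psi$, these conditions are equivalent:*

*A. Some IRNN[$\mathbb Q$] realizes $\psi$.*

*B. Some ITM realizes $\psi$.*

*C. $\psi$ is recursive continuous.*

**Proof.** The implications A ⇒ C, C ⇒ B, and B ⇒ A are given by propositions 1, 2, and 3 below, respectively. ∎

**Theorem 2.** *For every ω-translation $\psi$, these conditions are equivalent:*

*A. Some IRNN[$\mathbb R$] realizes $\psi$.*

*B. Some ITM/A realizes $\psi$.*

*C. $\psi$ is continuous.*

**Proof.** Proposition 1 gives A ⇒ C and B ⇒ C. Under condition C, proposition 2 gives B and also an ITM with a table that realizes $\psi$. Proposition 3 then gives A. ∎

**Theorem 3.** *IRNN[$\mathbb R$]s realize every ω-translation that ITMs realize, and $2^{\aleph_0}$ others.*

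**Proof.** The inclusion follows from theorem 1. There are at most $2^{\aleph_0}$ networks. For each $z\in\{0,1\}^\omega$, the constant translation $s\mapsto z$ is the limit of the monotone function $w\mapsto z[0{:}|w|]$, so an IRNN[$\mathbb R$] realizes it by theorem 2. Only countably many of these $2^{\aleph_0}$ translations are realized by ITMs. ∎

## 6 Continuity, ITMs, and ITM/As

We begin with the upper bounds, which have the same proof for all four models.

**Proposition 1.** *An ω-translation realized by an ITM/A or an IRNN[$\mathbb R$] is continuous. One realized by an ITM or an IRNN[$\mathbb Q$] is recursive continuous.*

**Proof.** Let $f(w)$ be the word emitted at the times $t<|w|$ on an input beginning with $w$. It depends only on $w$, since no later bit has yet arrived. The function $f$ is monotone, and $f_\omega(s)$ is the whole output on $s$. For an ITM or an IRNN[$\mathbb Q$], we can compute $f(w)$ by carrying out $|w|$ steps, using exact rational arithmetic in the second case. ∎

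Conversely, one procedure turns a monotone function into a machine of each kind.

**Proposition 2.** *Let $f$ be monotone. Then $f_\omega$ is realized by an ITM/A and by an ITM with a table. If $f$ is recursive, $f_\omega$ is realized by an ITM.*

**Proof.** We use ordinary double buffering. Two tapes serve as buffers, and a bit of the finite control says which is *active* and which is *idle*. At every step, the machine writes the incoming bit on the active buffer and moves that head to the right. Simultaneously, on its other tapes, it runs the following procedure, staying silent except where output is prescribed.

```
Procedure 1
  w ← λ, v ← λ
  loop
    exchange the roles of the two buffers
    append the content of the idle buffer to w, and erase that buffer
    compute f(w)
    output f(w) − v bit by bit
    v ← f(w)
  end loop
```

After the second instruction of the loop, $w$ is the input received up to the latest exchange. Its successive values are therefore strictly increasing prefixes of the input stream $s$. By monotonicity, $v\subseteq f(w)$ at each output instruction, and the total output at the end of the round is $f(w)$. The output stream is thus $f_\omega(s)$, provided that $f(w)$ can always be obtained in finitely many steps.

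If $f$ is recursive, an ITM obtains it by running a program for $f$. For arbitrary $f$ and $m\ge1$, let $z_m$ be the word such that $1z_m$ is the binary expansion of $m$. Then $w=z_m$ for the integer $m$ written $1w$.

- With the advice $\alpha(m)=f(z_m)$, $\alpha(0)=\lambda$, the machine waits $m$ steps, writes $1w$ on the advice input tape, and calls the advice.
- With the table $T=f(z_1)\sharp f(z_2)\sharp\cdots$, the machine moves past $m-1$ symbols $\sharp$ and copies the bits up to the next one. It counts its moves so as to return to the start of the table. ∎

## 7 Stack Systems and IRNNs

A *stack system* has $k\ge2$ stacks. Each holds an infinite binary word, initially $0^\omega$, whose first bit is its *top*. The system is specified by words

$$w_{e,j}\in\{0,1\}^{\le\omega},\qquad e=(e_0,\dots,e_k)\in\{0,1\}^{k+1},\quad 1\le j\le k.$$

The *pattern* at time $t$ is the vector $e$ formed by the input bit $s(t)$ followed by the $k$ tops. A step replaces the top of every stack $j$ by $w_{e,j}$. At time $t$, the system emits the top of stack 1 if the top of stack 2 is $1$, and is silent otherwise.

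The next lemma is the only network construction that we need.

**Lemma 1.** *The ω-translation of a stack system is realized by an IRNN[$\mathbb R$]. If all the words $w_{e,j}$ are finite, it is realized by an IRNN[$\mathbb Q$].*

**Proof.** Encode $z\in\{0,1\}^{\le\omega}$ by

$$r(z)=\sum_{0\le i<|z|}\frac{2z(i)}{3^{i+1}}\in[0,1].$$

Then $r(wz)=r(w)+3^{-|w|}r(z)$, where $3^{-|w|}=0$ if $w$ is infinite. In particular, $3r(az)=2a+r(z)$ for a bit $a$. Reading the top and replacing it by $w$ are therefore expressed by

$$a=\sigma\big(3r(az)-1\big),\qquad r(wz)=r(w)+3^{-|w|}\big(3r(az)-2a\big).\tag{7.1}$$

Take two neurons $x_{e,j}$ and $h_{e,j}$ for each pair $(e,j)$. We use the following abbreviations, each an affine function of the neurons and the input:

$$X_j=\sum_e x_{e,j},\qquad H_j=\sum_e h_{e,j},\qquad H_0=u,$$

$$D_e=\sum_{i:\,e_i=0}H_i+\sum_{i:\,e_i=1}(1-H_i),$$

$$Z_{e,j}=r(w_{e,j})+3^{-|w_{e,j}|}\,(3X_j-2e_j)-4D_e .$$

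The network is

$$x_{e,j}(t+1)=\sigma\big(Z_{e,j}(t)\big),\qquad h_{e,j}(t+1)=\sigma\big(3Z_{e,j}(t)-1\big),\tag{7.2}$$

with output lines $y_d(t+1)=\sigma(H_1(t))$ and $y_v(t+1)=\sigma(H_2(t))$. It has the form of equation 4.1, and its weights are rational if all the $w_{e,j}$ are finite.

We claim that at every time, $X_j$ is the code of stack $j$ and $H_j$ is its top. At time $0$, all these quantities are zero. Suppose that the claim holds at time $t$. Then $D_e(t)$ is the Hamming distance between $e$ and the current pattern, and there are two cases.

- If $e$ is not the current pattern, then $D_e(t)\ge1$ and $Z_{e,j}(t)\le1+3-4=0$. Both $x_{e,j}$ and $h_{e,j}$ become $0$.
- If $e$ is the current pattern, then $D_e(t)=0$. By equation 7.1, $Z_{e,j}(t)$ is the code of the new content of stack $j$. Hence $x_{e,j}$ becomes this code and $h_{e,j}$ becomes the new top.

Summing over $e$ gives the claim at time $t+1$. The output lines are therefore binary, and the network emits exactly what the system emits, one step later. ∎

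It remains to observe that a machine is a stack system.

**Proposition 3.** *The ω-translation of an ITM is realized by an IRNN[$\mathbb Q$]. That of an ITM with a table is realized by an IRNN[$\mathbb R$].*

**Proof.** Code the states and the tape symbols by bit vectors of a fixed length, using the zero vector for $q_0$ and for $\sharp$. A stack of such vectors is a family of binary stacks, one per coordinate. Replacing its top by a word replaces each top bit by a binary word of the same length. We may thus use stacks of states and of symbols, arranged as follows.

- *State.* One stack has the current state on top. A step replaces it by the next state.
- *Tapes.* Each tape is a pair of stacks $(L,R)$. The stack $L$ lists the cells to the left of the head, nearest first, and $R$ lists the scanned cell and those to its right. If $\ell$ is the top of $L$ and the machine writes $c$, the two tops are replaced by $(\ell,c)$, $(c\ell,\lambda)$, or $(\lambda,\ell c)$, according as the head stays, moves right, or moves left.
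- *Output.* The binary stacks 1 and 2 are reserved for output. Their tops are replaced by $(b,1)$ if the machine emits $b$, and by $(0,0)$ if it is silent.
- *Table.* If there is a table $T$, then in state $q_0$ the two tops of its tape are replaced by $(\sharp,T)$.

Each replacement is determined by the input bit and the tops. Patterns containing an unused code never occur, and we assign them empty words. This defines a stack system whose all-zero initial content represents the initial configuration of the machine. It follows the machine step for step and has the same output stream. Infinite replacement words arise only from $T$, so lemma 1 gives both assertions. ∎

This completes the proof of theorems 1, 2, and 3.

## 8 Conclusion

The characterizations of rational and real interactive networks both follow from one buffering procedure and the network of equation 7.2. Two features keep this network simple. The Hamming distance to a fixed pattern is affine, so selecting a transition requires no neurons of its own. The new top is computed from the same affine expression as the new stack, so reading it requires no additional time step. We have not tried to economize on neurons: a system of $k$ stacks uses $k\,2^{k+2}+2$ of them.

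The proof also locates the super-Turing power of the real-weighted model. In the networks constructed here, all connection weights are rational. Irrational numbers can occur only in the biases of the neurons that load the table, and these neurons contribute only at the first step.

## Appendix: Machines with One Tape

We justify the convention of section 3.2 by a crossing-sequence argument in the tradition of Rabin (1963) and Hennie (1965). For $s\in\{0,1\}^\omega$, let $m_i$ be the integer with binary expansion $1s[0{:}i]$, and put

$$\psi(s)=0^{m_0}1\,0^{m_1}1\,0^{m_2}1\cdots.$$

This translation is recursive continuous, and every infinite suffix of $\psi(s)$ determines $s$.

**Proposition 4.** *No ITM with a single tape realizes $\psi$.*

**Proof.** Suppose that one does, with its head starting at cell $0$. Distinct inputs of length $n$ then lead to distinct configurations, as we see by continuing both with $0^\omega$. Let the input be uniformly random.

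We first bound the expected number of visits to a cell $p$. Fix $n$, and let $N_d$ be the expected number of times $t<n$ at which the head lies in $I_d=[p-d,p+d]$. For fixed $n,p,d$, encode the first $n$ input bits by three items:

1. The list of exits of the head from $I_d$ during the first $n$ steps, each given by its side and the resulting state.
2. The state and the content of $I_d$ at time $n$, with the head position if it lies in $I_d$.
3. The input bits read while the head is outside $I_d$.

If there are $\xi$ exits, the first two items have a self-delimiting description of at most $C(\xi+d+1)$ bits, where $C\ge1$ depends only on the machine. Items 1 and 3 let us replay all steps made outside $I_d$. Together with item 2, they determine the configuration at time $n$, so the encoding is injective.

An injective binary encoding of $\{0,1\}^n$ has mean length at least $n-2$, because at most a fraction $2^{1-j}$ of the words can be shortened by $j$ or more bits. Thus $N_d\le C(\mathbb E\xi+d+1)+2$. Every exit except possibly the last is followed by a step in $I_{d+1}\setminus I_d$, so $\mathbb E\xi\le N_{d+1}-N_d+1$. With $\theta=C/(C+1)$, these inequalities give

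$$N_d\le\theta\,(N_{d+1}+d+4).$$

Since $N_d\le n$ for all $d$, iteration yields $N_0\le B:=\sum_{d\ge0}\theta^{d+1}(d+4)<\infty$. The constant $B$ depends on neither $n$ nor $p$. Over the whole computation, every cell is therefore visited at most $B$ times in expectation.

Now let $I=[-d,d]$. Generate $s$ from two independent uniform streams $a$ and $b$, using the next bit of $a$ when the head is in $I$ and the next bit of $b$ otherwise. Then $s$ is uniform and $s[0{:}d]=a[0{:}d]$. Almost surely, the head spends only finitely many steps in $I$. By Markov's inequality applied to the visits to the cells $\pm(d+1)$, with probability at least $1/2$ it leaves $I$ for good after at most $4B$ exits.

On this event, $b$ and the list of exits determine an infinite suffix of $\psi(s)$, and hence determine $a[0{:}d]$. The number $K$ of lists of at most $4B$ exits does not depend on $d$. For each fixed $b$, the event thus has probability at most $K2^{-(d+1)}$. This is less than $1/2$ for large $d$, a contradiction. ∎
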